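# HOW MANY CLUSTERINGS CAN ONE FUZZY RELATION SUPPORT? EXACT BOUNDS FOR CONVEX DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

A fuzzy relation on $n$ points may have many convex decompositions into hard equivalence relations. We ask how many partitions can receive a coefficient of at least $\varepsilon$ from one relation, each in a decomposition of its own. For $\varepsilon=1/(k+1)$, with $k\ge2$ an integer and $n$ large in terms of $k$, the maximum is exactly one more than the number of partitions whose classes have at most $k$ points. The corresponding maximum for single clusters is exactly $\sum_{j=0}^k\binom nj$. We also find both maxima for every $n$ when $\varepsilon\ge1/2$, and their growth rates for every fixed $\varepsilon$. For fixed $\varepsilon$, a list containing all such clusters can be computed from the relation in polynomial time.

*Key Words:* Cluster validity, Convex decompositions, Extremal set systems, Fuzzy partitions, Similarity relations.

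## 1. Introduction

Bezdek and Harris [1] proposed to cluster data by writing a fuzzy relation as a convex combination of hard equivalence relations, and reading each coefficient as the merit of the corresponding partition. They found that the decomposition need not be unique, even on three points. It is therefore natural to ask how many different answers the method can endorse. We have not found this question in the literature.

Let $P(n,\varepsilon)$ be the largest number of partitions to which one relation on $n$ points can give merit at least $\varepsilon$, and let $N(n,\varepsilon)$ be the same maximum for single clusters. Let $B_k(n)$ count the partitions of $n$ points into classes of size at most $k$. Our main result is that, for each $k\ge2$ and all sufficiently large $n$,

$$P\Big(n,\frac1{k+1}\Big)=B_k(n)+1,\qquad N\Big(n,\frac1{k+1}\Big)=\sum_{j=0}^k\binom nj .\tag{1}$$

For every fixed $\varepsilon\le1/2$ we show that $N(n,\varepsilon)$ has order $n^{\lfloor1/\varepsilon\rfloor-1}$.

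The decomposable relations form the clique partitioning polytope [2], and recognizing them is NP-hard [3]. They are also the posterior similarity matrices of Bayesian clustering [4]. In that setting, (1) measures how much such a matrix reveals about the probable partitions.

The closest work we know concerns uniqueness. Kueng and Tropp [5], building on Laurent and Poljak [6], prove that a decomposition into binary rank-one matrices is unique, and can be found efficiently, when its components are Schur independent. That hypothesis permits only $O(\sqrt n)$ components, whereas we assume nothing about the decompositions. The incidence matrix of our clusters has factorization norm at most $\varepsilon^{-1/2}$ (see [7, 8] for such matrices). The usual margin bound on VC-dimension and the Sauer–Shelah lemma [9] therefore give $N(n,\varepsilon)=O(n^{4/\varepsilon})$. We replace this by the correct exponent and, in the range of (1), by the exact value.

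Three borrowed devices appear in the proofs: Gram–Schmidt enumeration of lattice points [10], the encoding of a set by the mistakes of a predictor, familiar from online learning [11], and the stability and point-deletion method of Simonovits [12].

Section 2 defines merit, gives the extremal example and settles $\varepsilon\ge1/2$. Section 3 bounds the number of clusters through one point. Section 4 shows that a relation which comes close to this bound at every point resembles the example. The main counts are in Section 5, and Section 6 applies them to fuzzy partitions.

## 2. Convex decompositions and merit

Let $X=\{1,\dots,n\}$. As in [1], $\mathscr R_n$ is the set of $n\times n$ matrices of hard equivalence relations, which we identify with partitions of $X$. We write $I_n$ for the identity, $J_n$ for the matrix of ones, and $\mathbf 1_S$ for the indicator vector of $S\subseteq X$.

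A *convex decomposition* of $R=[r_{ij}]\in\operatorname{conv}(\mathscr R_n)$ is an expression

$$R=\sum_{E\in\mathscr R_n}c_E\,E,\qquad c_E\ge0,\quad\sum_Ec_E=1 .\tag{2}$$

Equivalently, it is a random partition which puts $i$ and $j$ in the same class with probability $r_{ij}$. If $\lambda_S$ is the total coefficient of the partitions having $S$ as a class, then

$$R=\sum_{S\ne\emptyset}\lambda_S\,\mathbf 1_S\mathbf 1_S^{\mathrm T}.\tag{3}$$

The *merit* of a partition $E$ is the largest value of $c_E$ over all decompositions of $R$. The merit of a *cluster*, that is, of a non-empty set $S$, is the largest value of $\lambda_S$. Thus $P(n,\varepsilon)$ and $N(n,\varepsilon)$ are the maxima, over $R\in\operatorname{conv}(\mathscr R_n)$, of the numbers of partitions and of clusters with merit at least $\varepsilon$. Each class of a partition has at least the merit of that partition.

**Example.** Let $n=4$ and $r_{ij}=1/3$ for all $i\ne j$. Then

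$$\begin{aligned}
R&=\tfrac23\,(1|2|3|4)+\tfrac13\,(1234)\\
&=\tfrac13\,(12|3|4)+\tfrac16\big[(134|2)+(1|234)+(13|24)+(14|23)\big]\\
&=\tfrac13\big[(12|34)+(13|24)+(14|23)\big].
\end{aligned}$$

The largest coefficient recommends four clusters in the first line, three in the second and two in the third. The example generalizes as follows.

**Theorem 2.1.** *Let $n>k\ge1$ and*

$$R^*=\frac{kI_n+J_n}{k+1}.\tag{4}$$

*The partition $\{X\}$, and every partition with classes of size at most $k$, has merit at least $1/(k+1)$ for $R^*$. Hence for $\varepsilon\le1/(k+1)$,*

$$P(n,\varepsilon)\ge B_k(n)+1,\qquad N(n,\varepsilon)\ge\sum_{j=0}^k\binom nj .$$

**Proof.** For $\{X\}$ use (4) itself. Now let $E$ have classes of size at most $k$. Label the points of each class by a uniformly random injection into $\{1,\dots,k\}$, independently for different classes. Let $E'$ be the relation of having equal labels. Its expectation is $I_n+(J_n-E)/k$, so

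$$R^*=\tfrac1{k+1}E+\tfrac k{k+1}\,\mathbb E[E'].$$

The clusters obtained are $X$ and the non-empty sets of size at most $k$. □

Large merits can be treated directly.

**Theorem 2.2.** *For every $n\ge1$ we have $P(n,\varepsilon)=1$ and $N(n,\varepsilon)=n$ when $1/2<\varepsilon\le1$, and*

$$P(n,1/2)=2^{\lfloor n/2\rfloor},\qquad N(n,1/2)=\lfloor3n/2\rfloor .$$

**Proof.** A cluster of merit greater than $1/2$ which contains $x$ must equal $\{j:r_{xj}>1/2\}$. This gives the first two upper bounds, and $R=I_n$ attains them.

Call a cluster *heavy* if its merit is at least $1/2$. Suppose three heavy clusters contain $x$. Choose points $a,b$ such that their three traces on $\{a,b\}$ are distinct. Each of $a,b$ belongs to one of the clusters and is missing from another, so $r_{xa}=r_{xb}=1/2$.

Let $S$ be any of the three, and take a random partition representing $R$ with $\lambda_S\ge1/2$. Up to null events, each of the events $x\sim a$ and $x\sim b$ is either the event that $S$ is a class or its complement. There are two possibilities.

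(i) If $|S\cap\{a,b\}|=1$, the two events are complementary, so $r_{ab}=0$.

(ii) If $|S\cap\{a,b\}|$ is $0$ or $2$, they coincide, so $r_{ab}\ge1/2$.

Both occur among three distinct traces, which is a contradiction. So each point lies in at most two heavy clusters. At most $n$ heavy clusters are singletons, and therefore there are at most $3n/2$ in all.

If two heavy clusters meet, a partition into heavy clusters must use exactly one of them. Each connected component of the hypergraph of heavy clusters can thus be partitioned in at most two ways, and a one-point component in at most one. This gives the bound $2^{\lfloor n/2\rfloor}$.

For equality, put $r_{ij}=1/2$ on $\lfloor n/2\rfloor$ disjoint pairs and $r_{ij}=0$ on all other pairs. Then $R=(E+E')/2$, where $E$ merges any chosen subfamily of these pairs and $E'$ merges the rest. □

## 3. Admissible clusters

From now on $0<\varepsilon\le1/2$, and

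$$t=1/\varepsilon,\qquad k=\lfloor t\rfloor-1 .$$

Our upper bounds hold for any *correlation matrix* $R$, meaning a positive semidefinite matrix with unit diagonal. Call $S\subseteq X$, possibly empty, *admissible* if

$$R-\varepsilon\,\mathbf 1_S\mathbf 1_S^{\mathrm T}\ \text{ is positive semidefinite},\tag{5a}$$

$$r_{ij}\ge\varepsilon\quad\text{for all }i,j\in S.\tag{5b}$$

By (3), every cluster of merit at least $\varepsilon$ is admissible. Admissibility is *hereditary*: if $S$ is admissible and $Y\subseteq X$, then $S\cap Y$ is admissible for the principal submatrix on $Y$. Let $D(x)$ be the number of admissible sets containing $x$. To estimate it we number the points so that $x=1$.

Write $r_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$. Condition (5a) says that $(\sum_{i\in S}\xi_i)^2\le t\,\|\sum_i\xi_iv_i\|^2$ for all real $\xi_i$. Hence there is a unique $w=w_S$ in the span of the $v_i$ with

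$$\langle w,v_i\rangle=\mathbf 1_S(i)\ \text{ for all } i,\qquad\|w\|^2\le t.\tag{6}$$

Let $y_j$ be the orthogonal projection of $v_j$ on the span of $v_1,\dots,v_{j-1}$, and write

$$v_j=y_j+\sigma_je_j,\qquad\eta_j=\|y_j\|^2,\qquad\sigma_j=\sqrt{1-\eta_j},$$

with $e_j=0$ when $\sigma_j=0$. The non-zero $e_j$ are orthonormal, and $e_1=v_1$. For an admissible $S$ put

$$p_j=\langle w,y_j\rangle,\qquad a_j=\langle w,e_j\rangle,\qquad\Delta_j=\mathbf 1_S(j)-p_j=\sigma_ja_j .$$

The number $p_j$ depends only on $S\cap\{1,\dots,j-1\}$. We regard it as a prediction of $\mathbf 1_S(j)$, made with error $\Delta_j$. By (6),

$$\sum_j\Delta_j^2\le\sum_ja_j^2\le t.\tag{7}$$

Let $\delta\in(0,1/2)$ satisfy $(1-\delta)^2>1-\varepsilon^2$. For an admissible $S\ni1$, define its set of *surprises* by

$$F(S)=\{j\ge2:|\Delta_j|\ge1-\delta\}.$$

**Lemma 3.1.** (a) *Any given set is $F(S)$ for at most $2^{t/\delta^2}$ admissible sets $S\ni1$.*

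(b) *We have $a_j^2>1$ for $j\in F(S)$, and $|F(S)|<t-1$.*

**Proof.** (a) Fix $F$. Arrange the sets with $F(S)=F$ in a binary tree by deciding the memberships of $2,3,\dots,n$ in turn. Suppose the tree branches at $j$. If $j\in F$, then $|\Delta_j|\ge1-\delta>\delta$ on both branches. If $j\notin F$, then $|p_j|$ and $|1-p_j|$ are both less than $1-\delta$, so again $|\Delta_j|>\delta$ on both. By (7), no path from the root meets more than $t/\delta^2$ branchings.

(b) Let $j\in F(S)$. If $j\in S$, then $\|y_j\|\ge\langle v_1,y_j\rangle=r_{1j}\ge\varepsilon$. If $j\notin S$, then $|p_j|\ge1-\delta$, so $\|y_j\|\ge(1-\delta)\sqrt\varepsilon\ge\varepsilon$. In either case

$$a_j^2\ge(1-\delta)^2/(1-\varepsilon^2)>1 .$$

Since $a_1=1$ and $t\ge2$, the bound on $|F(S)|$ follows from (7). □

Call a pair $i<j$ *linked* if $|\langle v_j,e_i\rangle|>\delta$, and call a set *free* if it contains no linked pair. By Bessel's inequality there are at most $n/\delta^2$ linked pairs. Consequently

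$$\text{at most }n^{m-1}/\delta^2\text{ sets of size }m\text{ fail to be free.}\tag{8}$$

For free sets, Lemma 3.1(b) can be improved by one unit. Below, the constants in terms $O(\delta^\alpha)$ depend only on $\varepsilon$, and vector errors are measured in norm.

**Lemma 3.2.** *Let $\delta$ be small enough in terms of $\varepsilon$. Let $S\ni1$ be admissible, and let $F=F(S)$ be free, of size $m\ge1$. Then*

$$t\ge m+2-O(\delta).\tag{9}$$

*If $t=m+2$, then for every $j\in F$ we have $r_{1j}=\varepsilon+O(\delta)$ and*

$$w_S=\frac{v_1-y_j}{1-\varepsilon}+\frac1{\sqrt{1-\varepsilon}}\sum_{i\in F}e_i+O(\delta^{1/4}).\tag{10}$$

**Proof.** Put $w'=w-\sum_{i\in F}a_ie_i$. Let $b_1=\|w'\|^2$, and let $b_j=a_j^2$ for $j\in F$. These $m+1$ numbers have sum at most $t$. Each is at least $1$, by Lemma 3.1(b) and because $\langle w',v_1\rangle=1$.

For $i,j\in F$, the product $\langle e_i,y_j\rangle$ vanishes if $i\ge j$ and equals $\langle e_i,v_j\rangle$ if $i<j$. Since $F$ is free, every $j\in F$ satisfies

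$$\langle w',y_j\rangle=p_j+O(\delta).\tag{11}$$

Since $j$ is a surprise, it also satisfies

$$1/b_j=\sigma_j^2/\Delta_j^2\le1-\eta_j+O(\delta).\tag{12}$$

*Case 1.* Some $j\in F$ has $|p_j|\ge1-\delta$. By (11) and the Cauchy–Schwarz inequality, $1/b_1\le\eta_j+O(\delta)$. Adding (12) gives $1/b_1+1/b_j\le1+O(\delta)$, so $b_1+b_j\ge4-O(\delta)$. Hence $t\ge m+3-O(\delta)$. This proves (9) and excludes $t=m+2$.

*Case 2.* Every $j\in F$ has $|p_j|<1-\delta$. Then every $j\in F$ belongs to $S$ and has $p_j\le\delta$ and $a_j>0$. By (11),

$$\langle w',v_1-y_j\rangle\ge1-O(\delta),\tag{13}$$

and therefore

$$1/b_1\le\|v_1-y_j\|^2+O(\delta)=1-2r_{1j}+\eta_j+O(\delta).\tag{14}$$

For $i<j$ in $F$ we also have

$$r_{ij}=\langle y_i,y_j\rangle+\sigma_i\langle e_i,v_j\rangle\le\tfrac12(\eta_i+\eta_j)+\delta.\tag{15}$$

Combine (12) with (14) or (15), and use (5b). For all distinct $i,j\in F\cup\{1\}$ we get

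$$\frac4{b_i+b_j}\le\frac1{b_i}+\frac1{b_j}\le2(1-r_{ij})+O(\delta)\le2(1-\varepsilon)+O(\delta).\tag{16}$$

Thus $b_i+b_j\ge2/(1-\varepsilon)-O(\delta)$. Averaging over pairs gives $t\ge(m+1)/(1-\varepsilon)-O(\delta)$. This is (9), because $t(1-\varepsilon)=t-1$.

Now let $t=m+2$. The average of the sums $b_i+b_j$ is at most $2t/(m+1)=2/(1-\varepsilon)$, so each sum is within $O(\delta)$ of this value. Every inequality in (16) is then an equality up to $O(\delta)$. The same holds for (12) and (14), whose sum gave the middle inequality for the pair $1,j$. In particular $r_{1j}=\varepsilon+O(\delta)$.

The identity

$$\frac1b+\frac1{b'}-\frac4{b+b'}=\frac{(b-b')^2}{bb'(b+b')}$$

now shows that $b_i=1/(1-\varepsilon)+O(\sqrt\delta)$ for all $i\in F\cup\{1\}$. So for $j\in F$,

$$a_j=(1-\varepsilon)^{-1/2}+O(\sqrt\delta),\qquad\|v_1-y_j\|^2=1-\varepsilon+O(\sqrt\delta).$$

Expanding the square and using (13) gives $\|(1-\varepsilon)w'-(v_1-y_j)\|^2=O(\sqrt\delta)$, and (10) follows. □

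**Theorem 3.3.** *There is $K=K(\varepsilon)$ such that every point $x$ of every $n\times n$ correlation matrix satisfies*

$$D(x)\le Kn^{k-1}.\tag{17}$$

*If $\varepsilon=1/(k+1)$ and $k\ge2$, then moreover*

$$D(x)\le\binom{n-1}{k-1}+Kn^{k-2}.\tag{18}$$

**Proof.** Fix a sufficiently small $\delta$. Since $t<k+2$, Lemma 3.1(b) gives $|F(S)|\le k$. By (9), a set $F(S)$ of size $k$ cannot be free. So by (8) only $O(n^{k-1})$ sets occur as $F(S)$, and Lemma 3.1(a) gives (17).

If $t=k+1\ge3$, Lemma 3.1(b) gives $|F(S)|\le k-1$. By (8) and Lemma 3.1(a), all but $O(n^{k-2})$ admissible sets $S\ni1$ have $F(S)$ free and of size $k-1$. If two of these have the same surprises, (10) puts their vectors $w$ at distance less than $1$. By (6) the two sets then coincide. This proves (18). □

## 4. Rigidity at the critical levels

The relation $R^*$ meets (18) up to the error term. We now prove a converse. A set *separates* two points if it contains exactly one of them.

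**Theorem 4.1.** *Let $k\ge2$, $\varepsilon=1/(k+1)$, and $n\ge n_1(k)$, where $n_1(k)$ is sufficiently large. Suppose that an $n\times n$ correlation matrix satisfies:*

(i) *$D(x)\ge\frac23\binom{n-1}{k-1}$ for every $x$;*

(ii) *every two points are separated by an admissible set.*

*Then every admissible set other than $X$ has at most $k$ points.*

**Proof.** Choose $\delta$ small in terms of $k$, and then $n_1$ large in terms of $k$ and $\delta$. We first show that

$$r_{xu}=\varepsilon+O(\delta^{1/4})\quad\text{for all }x\ne u.\tag{19}$$

Number the points with $x$ first and $u$ second. Call an admissible $S\ni x$ *regular* if $F(S)$ is free, has size $k-1$, and omits $u$. By the proof of (18), distinct regular sets have distinct sets of surprises. Only $\binom{n-2}{k-2}$ possible sets of $k-1$ surprises contain $u$, so the same proof shows that all but $O(n^{k-2})$ admissible sets containing $x$ are regular.

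Let $G$ be the union of the sets $F(S)$ over regular $S$. By (i),

$$\binom{|G|}{k-1}\ge\frac23\binom{n-1}{k-1}-O(n^{k-2}),$$

so $|G|>n/2$. By Lemma 3.2, $r_{xj}=\varepsilon+O(\delta)$ for $j\in G$. Interchanging $x$ and $u$ gives a set $G'$ of more than $n/2$ points $j$ with $r_{uj}=\varepsilon+O(\delta)$.

Return to the first numbering. Choose $j\in G\cap G'$ and a regular $S$ with $j\in F(S)$. All members of $F(S)$ come after $u$. Hence $\langle e_i,v_u\rangle=0$ for $i\in F(S)$, and $\langle y_j,v_u\rangle=r_{uj}$. Taking the inner product of (10) with $v_u$ gives

$$\mathbf 1_S(u)=\frac{r_{xu}-\varepsilon}{1-\varepsilon}+O(\delta^{1/4}).$$

On the other hand, (ii) and (6) give $1\le t\|v_x-v_u\|^2$, that is, $r_{xu}\le1-\varepsilon/2$. For small $\delta$ this rules out $\mathbf 1_S(u)=1$, and (19) follows.

Suppose now that $S\ne X$ is admissible and $|S|\ge k+1$. Put $h=k^2+k+2$. Choose a set $Y$ of $h$ points such that $s=|S\cap Y|$ satisfies $k+1\le s\le h-1$. Define

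$$\xi=\mathbf 1_{S\cap Y}-\frac s{h+k}\mathbf 1_Y,\qquad\gamma=\xi^{\mathrm T}\mathbf 1_S=\frac{s(h+k-s)}{h+k}.$$

By the range of $s$,

$$\gamma\ge\frac{(k+1)(h-1)}{h+k}=k+\frac1{h+k}.$$

A direct calculation shows that $R^*\xi$ agrees on $Y$ with $k\varepsilon\mathbf 1_S$, so $\xi^{\mathrm T}R^*\xi=k\varepsilon\gamma$. The vector $\xi$ has at most $h$ non-zero entries, each of modulus at most $1$. By (19),

$$\xi^{\mathrm T}\big(R-\varepsilon\mathbf 1_S\mathbf 1_S^{\mathrm T}\big)\xi=\varepsilon\gamma(k-\gamma)+O(\delta^{1/4})\le-\frac{k\varepsilon}{h+k}+O(\delta^{1/4})<0 .$$

This contradicts (5a). □

## 5. Counting clusters and partitions

We count clusters first.

**Theorem 5.1.** *Fix $0<\varepsilon\le1/2$ and let $k=\lfloor1/\varepsilon\rfloor-1$. Every $n\times n$ correlation matrix has $O(n^k)$ admissible sets, and $N(n,\varepsilon)=\Theta(n^k)$.*

*If $\varepsilon=1/(k+1)$, $k\ge2$ and $n$ is large enough in terms of $k$, there are at most $\sum_{j=0}^k\binom nj$ non-empty admissible sets, and*

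$$N\Big(n,\frac1{k+1}\Big)=\sum_{j=0}^k\binom nj .$$

**Proof.** The lower bounds come from Theorem 2.1. For $Y\subseteq X$, let $f(Y)$ count the sets admissible for the submatrix on $Y$, including the empty set. Let $D_Y(x)$ count those containing $x$. By heredity,

$$f(Y)\le f(Y\setminus\{x\})+D_Y(x).\tag{20}$$

Iterating (20) with (17) gives $f(X)=O(n^k)$.

Now let $\varepsilon=1/(k+1)$ with $k\ge2$. Put $g(m)=1+\sum_{j=0}^k\binom mj$, and call $f(Y)-g(|Y|)$ the *excess* of $Y$. Iterating (20) with (18) shows that every excess is at most $O(n^{k-1})$.

Suppose $Y$ has positive excess and $m=|Y|\ge n_1(k)$. The conclusion of Theorem 4.1 fails on $Y$, so one of its hypotheses fails. If (i) fails at $x$, then (20) gives

$$f(Y\setminus\{x\})\ge f(Y)-\frac23\binom{m-1}{k-1}.\tag{21}$$

If (ii) fails for $x$ and $u$, then $S\mapsto S\setminus\{x\}$ is injective on admissible sets, and (21) again holds. Since $g(m)-g(m-1)\ge\binom{m-1}{k-1}$, deleting $x$ raises the excess by at least $\frac13\binom{m-1}{k-1}$.

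If $X$ had positive excess and $n\ge2n_1(k)$, then $\lfloor n/2\rfloor$ such deletions would produce an excess of order at least $n^k$. This is impossible for large $n$. Hence $f(X)\le g(n)$, and we discard the empty set. □

For partitions we need one estimate on $B(n)=B_k(n)$. This sequence is non-decreasing, with $B(0)=1$, and for $n\ge k$,

$$B(n)=\sum_{j=1}^k\binom{n-1}{j-1}B(n-j).\tag{22}$$

**Lemma 5.2.** *For fixed $k,j\ge1$, we have $B(n-j)/B(n)=O(n^{j/k-j})$.*

**Proof.** Let $Z$ be the number of singletons in a uniformly chosen partition with classes of size at most $k$. By the last term of (22),

$$\mathbb E\big[Z(Z-1)\cdots(Z-k+1)\big]=k!\binom nk\frac{B(n-k)}{B(n)}\le(k-1)!\,n .$$

The product on the left is at least $\max(Z-k+1,0)^k$, so Jensen's inequality gives $\mathbb E[Z]=O(n^{1/k})$. Since $\mathbb E[Z]=nB(n-1)/B(n)$, this is the case $j=1$. Multiplying $j$ consecutive ratios gives the general case. □

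**Theorem 5.3.** *Fix $0<\varepsilon\le1/2$ and let $k=\lfloor1/\varepsilon\rfloor-1$. Then, for $n>k$,*

$$B_k(n)<P(n,\varepsilon)\le B_k(n)\exp\big(O(n^{1/k})\big).\tag{23}$$

*If $\varepsilon=1/(k+1)$, $k\ge2$ and $n$ is large enough in terms of $k$, then*

$$P\Big(n,\frac1{k+1}\Big)=B_k(n)+1.\tag{24}$$

**Proof.** The lower bounds again come from Theorem 2.1. Let $A(R)$ count the partitions of $X$ into admissible sets, and let $A_n$ be its maximum over $n\times n$ correlation matrices, with $A_0=1$. Then $P(n,\varepsilon)\le A_n$. By heredity, for every point $x$,

$$A(R)\le\sum_{S\ni x,\ S\text{ admissible}}A_{n-|S|}.\tag{25}$$

Put $M_n=\max_{m\le n}A_m/B(m)$ and let $n>k$. By (22), the sets of size at most $k$ contribute at most $M_{n-1}B(n)$ to (25). By (17) and Lemma 5.2, the larger sets contribute at most

$$M_{n-1}Kn^{k-1}B(n-k-1)=M_{n-1}B(n)\,O(n^{1/k-1}).\tag{26}$$

Thus $M_n\le M_{n-1}\big(1+O(n^{1/k-1})\big)$, which gives (23).

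Now let $\varepsilon=1/(k+1)$ with $k\ge2$. By (18), at most $\binom{n-1}{k-1}+Kn^{k-2}$ terms of (25) have $|S|\ge k$. At most $\binom{n-1}{k-1}$ of them have $|S|=k$. Since $B$ is non-decreasing,

$$A_n\le M_{n-1}\big[B(n)+Kn^{k-2}B(n-k-1)\big]=M_{n-1}B(n)\big(1+O(n^{1/k-2})\big).$$

The series $\sum n^{1/k-2}$ converges, so $M_n$ is bounded. Hence $L=\limsup A_n/B(n)$ is finite, and $L\ge1$. For large $n$, each $R$ falls under one of two cases.

*Case 1.* Every point lies in at least $\frac23\binom{n-1}{k-1}$ admissible sets of size $k$. Only $\binom{n-2}{k-2}$ sets of size $k$ contain two given points, so every two points are separated. Theorem 4.1 gives $A(R)\le B(n)+1$.

*Case 2.* Some point $x$ lies in fewer such sets. Apply (25) at $x$, and recall that $M_n$ is bounded. The sets of a size $j<k$ contribute $O(n^{j/k-1})B(n)$ by Lemma 5.2. The sets of size greater than $k$ contribute $o(B(n))$ by (26). Therefore, uniformly in $R$,

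$$A(R)\le\frac23\binom{n-1}{k-1}A_{n-k}+o(B(n))\le\Big(\frac23L+o(1)\Big)B(n).$$

Together the cases give

$$A_n\le\max\Big\{B(n)+1,\ \Big(\frac23L+o(1)\Big)B(n)\Big\}.\tag{27}$$

Since $B(n)\to\infty$, it follows that $L\le\max\{1,2L/3\}$, so $L=1$. Then (27) gives $A_n\le B(n)+1$ for large $n$. □

The results are collected below. Here $\varepsilon$ is fixed, and the implied constants depend on it.

| Merit level | Clusters $N(n,\varepsilon)$ | Partitions $P(n,\varepsilon)$ |
|---|---|---|
| $\frac12<\varepsilon\le1$ | $n$ | $1$ |
| $\varepsilon=\frac12$ | $\lfloor3n/2\rfloor$ | $2^{\lfloor n/2\rfloor}$ |
| $\frac13<\varepsilon<\frac12$ | $\Theta(n)$ | $2^{\Theta(n)}$ |
| $\varepsilon=\frac1{k+1}$, $k\ge2$, $n$ large | $\sum_{j=0}^k\binom nj$ | $B_k(n)+1$ |
| $\frac1{k+2}<\varepsilon<\frac1{k+1}$, $k\ge2$ | $\Theta(n^k)$ | $B_k(n)\,e^{O(n^{1/k})}$ |

## 6. A connection with fuzzy partitions

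Admissibility can be tested without finding any decomposition, so the bounds lead to an algorithm.

**Theorem 6.1.** *For fixed rational $0<\varepsilon\le1/2$, the admissible sets of a rational correlation matrix can be listed in polynomial time.*

**Proof.** List them for the submatrices on $\{1,\dots,m\}$, for $m=1,\dots,n$ in turn. By heredity, each set at stage $m$ is $S$ or $S\cup\{m\}$ for some $S$ from stage $m-1$. By Theorem 5.1 this requires $O(n^{k+1})$ tests of (5a) and (5b). Each test takes polynomial time by symmetric Gaussian elimination. □

For $R\in\operatorname{conv}(\mathscr R_n)$ the list contains every cluster of merit at least $\varepsilon$. It may contain other sets too. However, at $\varepsilon=1/(k+1)$, with $k\ge2$ and $n$ large, its worst-case number of non-empty sets is exactly the smallest possible.

The same list constrains the fuzzy partitions behind a relation. A *fuzzy partition* is a non-negative $c\times n$ matrix $U=[u_{li}]$ with unit column sums and no zero row. We allow any $c\ge1$. Bezdek and Harris [1] associate with it the sum-min relation

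$$T(U)_{ij}=\sum_{l=1}^c\min(u_{li},u_{lj}).$$

For a cluster $S$, the total membership gap by which $S$ stands out in $U$ is

$$\lambda_U(S)=\sum_{l=1}^c\max\Big\{0,\ \min_{i\in S}u_{li}-\max_{j\notin S}u_{lj}\Big\},$$

where a maximum over the empty set is $0$.

**Theorem 6.2.** (a) *Fix $0<\varepsilon\le1/2$ and let $k=\lfloor1/\varepsilon\rfloor-1$. Given $R$, consider the clusters $S$ with $\lambda_U(S)\ge\varepsilon$ for some fuzzy partition $U$ satisfying $T(U)=R$. Their largest possible number is $\Theta(n^k)$. It is exactly $\sum_{j=0}^k\binom nj$ if $\varepsilon=1/(k+1)$, $k\ge2$ and $n$ is large in terms of $k$.*

(b) *Fix an integer $q\ge2$. Suppose $R=T(U)$ for an unknown fuzzy partition $U$ whose entries are multiples of $1/q$. Then a fuzzy partition $U'$ with $T(U')=R$ can be computed from $R$ in polynomial time. Its entries need not be multiples of $1/q$, and its number of rows may differ from that of $U$.*

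**Proof.** The number $\min(u_{li},u_{lj})$ is the length of the set of levels $\alpha>0$ for which the $\alpha$-cut of row $l$ contains both $i$ and $j$. Hence

$$T(U)=\sum_{S\ne\emptyset}\lambda_U(S)\,\mathbf 1_S\mathbf 1_S^{\mathrm T}.\tag{28}$$

So $T(U)$ is a correlation matrix, and $\lambda_U(S)\ge\varepsilon$ makes $S$ admissible.

Conversely, suppose $R$ has unit diagonal and satisfies (3) with coefficients $\lambda_S\ge0$. The rows $\lambda_S\mathbf 1_S^{\mathrm T}$ with $\lambda_S>0$ form a fuzzy partition $U'$ with $T(U')=R$ and $\lambda_{U'}(S)=\lambda_S$. Part (a) now follows from Theorems 2.1 and 5.1.

In (b), every positive $\lambda_U(S)$ is at least $1/q$. List the admissible sets for $\varepsilon=1/q$. By (28), the system (3) has a non-negative solution supported on this list. Linear programming finds one, and the preceding paragraph turns it into $U'$. □

## 7. Conclusions

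The ambiguity of clustering by convex decomposition grows in steps, which occur at the merits $1/2,1/3,1/4,\dots$. From $1/3$ onward, at each step and for large $n$, a relation with all off-diagonal entries equal is as ambiguous as any relation can be. Whole partitions and single clusters behave very differently. One relation can support exponentially many partitions already at merit $1/2$, while the clusters of any fixed merit lie in a computable list of polynomial length. This argues for reporting clusters when the method of [1] is used.

We have not determined the exact maxima strictly between the steps, or the least $n$ from which (1) holds. The proofs give only a large threshold for $n$, and finding its true growth in $k$ is a natural next problem.
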